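# One Path Suffices: Identifying Time-Varying Linear Causal Graphs from Continuous, Quasi-Independent Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods for learning time-varying causal graphs inherit the identifiability conditions of stationary models, which fail for linear Gaussian equations with unknown variances. We show that the drift of the equations supplies the missing information. Consider a locally stationary linear structural autoregression, acyclic at each time and without hidden confounders, whose parameters are random continuous functions of time. Suppose that the parameter paths of the different equations are quasi-independent, as they are whenever their mutual information is finite. Suppose also a nondegeneracy condition, which a random intercept and slope already satisfy. Then the reduced-form path almost surely determines every structural parameter at every time. The law of the drift is otherwise arbitrary, faithfulness is not assumed, and the causal order may change. For two variables with nonvanishing covariance, we find all laws that are quasi-independent in both directions. Given the noise law, one estimator is consistent from a single series for any prescribed countable family of such drift laws, whereas no estimator is consistent for all of them. Continuity is essential: the identification result fails for regime switching.

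## 1 Introduction

Causal relations in a time series often change while the series is being recorded. Qi, Cai, Hu and Shen (2025) study a clear instance. During a football match, the effects of passes, shots and refereeing decisions on expected goals vary, and several of them act within the same minute. Their method, DYNAMO, treats the match as a locally stationary process and fits a directed acyclic graph near each time point. They aim to identify these graphs without faithfulness and without constant Gaussian noise. Their theorem transfers to the process whatever identifiability its stationary approximations have. For linear Gaussian equations with unknown variances there is none to transfer, because every ordering of the variables fits every covariance matrix.

A long-standing hope is that change itself can orient the edges. By the principle of independent mechanisms (Janzing and Schölkopf, 2010), the true equations should change independently, while wrongly ordered equations should change together.

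Three obstacles separate this hope from a theorem. First, independence is a property of a law, and only one path is observed. It is not enough that the wrong order makes the mechanisms dependent. Their law must be singular to every law with independent mechanisms. Second, the drift may be rough or analytic, and its law may be finite-dimensional or fractal, so no likelihood or quadratic variation is available in general. Finally, the hope is false when the parameters jump between regimes (Section 2).

We overcome these obstacles for linear models with continuous drift. We first review related work.

*Literature on causal discovery from changing distributions:* The closest identifiability theorem is that of Huang et al. (2019). It assumes autoregressive coefficients, fixed noise variances and one causal order over a long time span, and it leaves drifting variances open. Huang et al. (2020) orient edges by comparing the dependence between estimated mechanisms, relying on the premise that the wrong direction produces dependence. Guo et al. (2023) use independent draws of the environment together with faithfulness. Montagna (2025) and Rathod et al. (2026) shift the noise variances but keep the equations fixed. Hulsman et al. (2026) identify regimes and then apply static theory within each one. Dhir et al. (2024) compare Bayesian models with independent mechanisms, and the overlap of those models governs their error probability. In our setting the limiting overlap is zero.

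*Literature on locally stationary processes:* We use the infill asymptotics of Dahlhaus (1996). Autoregressions with drifting triangular parameters are standard in macroeconomics (Primiceri, 2005), where their dependence on the ordering of the variables is usually regarded as a defect (Chan et al., 2024). Under our assumptions this dependence identifies the ordering.

*Literature on independence characterizations:* Geiger and Heckerman (2002) characterize Wishart laws by independence of the regression parameters in every ordering. Conditioning on an off-diagonal precision entry relates this property to the Matsumoto–Yor property (Letac and Wesołowski, 2000; Massam and Wesołowski, 2006), and we borrow that change of variables. Bobecka and Wesołowski (2004) show that a vector version of the Lukacs property forces components to be independent or linearly dependent. These results use exact independence, which does not survive a change of density. Singularity requires a different argument.

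*Our methodological contributions:* We work with acyclic linear equations whose parameter paths are continuous and quasi-independent. First, under a nondegeneracy condition, we prove that one reduced-form path determines the whole time-varying model (Theorem 1). Second, for two variables with nonvanishing covariance, we list the exceptional laws exactly (Theorem 2). Third, for a given noise law, we prove consistency from one series over any countable family of laws covered by Theorem 1 (Theorem 3). We also show that no estimator covers all such laws (Theorem 4).

*Main findings and impact:* Continuity of the drift is an identifying assumption as well as a device for smoothing. For two variables with nonvanishing covariance, outside the listed exceptions, finite mutual information between the causal mechanisms forces infinite mutual information between the anticausal ones. The results are asymptotic, and we make no empirical claim about football.

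## 2 Motivating Example

Consider two Gaussian variables,
$$x^{[1]}=\sqrt a\,\epsilon^{[1]},\qquad x^{[2]}=b\,x^{[1]}+\sqrt c\,\epsilon^{[2]},$$
where $a,b,c$ depend on time. The mechanisms are the paths $a$ and $(b,c)$. The same covariance path arises in the direction $2\to1$ from the mechanisms $a'$ and $(b',c')$, where
$$a'=c+ab^2,\qquad b'=ab/a',\qquad c'=ac/a'. \tag{1}$$
Thus smoothness alone identifies nothing.

Independence alone does not help either. Let the parameters be constant on each of several known regimes, and draw the precision matrices independently from a Wishart law. Then $a$ is independent of $(b,c)$, and $a'$ is independent of $(b',c')$. The two directions explain the data equally well, however many regimes and observations there are.

Now take two such regimes and replace the jump by linear interpolation of $a$ and of $(b,c)$. Theorem 1 shows that the resulting law of the covariance path is singular to that of every model $2\to1$ with independent continuous mechanisms. The same holds for Brownian, spline and smooth Gaussian drift under the conditions of Proposition 1.

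## 3 Method

### 3.1 Model

Let $x_t\in\mathbb R^d$ and $Y_{t-1}=(x_{t-1}^\top,\dots,x_{t-L}^\top)^\top$, with $x_t=0$ for $t\le0$. For $t=1,\dots,T$, let
$$x_t=W(t/T)^\top x_t+A(t/T)^\top Y_{t-1}+\operatorname{diag}(\sigma(t/T))\,\epsilon_t. \tag{2}$$
The errors are i.i.d. with mean zero and identity covariance, so there is no hidden confounding. Their law is fixed and may be Gaussian.

The graph $\mathcal G(\tau)$ records the nonzero entries of $W(\tau)=(w_{ij}(\tau))$ and $A(\tau)$. An entry $w_{ij}\neq0$ means $i\to j$. The *mechanism* of variable $j$ is the path $\theta_j=(W_{\cdot j},A_{\cdot j},\sigma_j)$ on $[0,1]$. The collection $\theta=(\theta_1,\dots,\theta_d)$ is drawn once from a law $P$, independently of the errors.

The reduced form of (2) is $x_t=B(t/T)Y_{t-1}+e_t$, where $e_t$ has covariance $\Sigma(t/T)$ and
$$B=(I-W^\top)^{-1}A^\top,\qquad \Sigma=(I-W^\top)^{-1}\operatorname{diag}(\sigma^2)(I-W)^{-1}.$$
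Write $\mathcal R(\theta)=(B,\Sigma)$.

**Assumption 1 (Continuity and Acyclicity).** The path $\theta$ is continuous. For every $\tau$, each $\sigma_j(\tau)$ is positive, $W(\tau)$ is acyclic, and the companion matrix of $B(\tau)$ has spectral radius below one.

Let $\Theta$ be the set of such paths, with the uniform metric. Edges may appear, vanish and reverse.

**Definition 1 (Quasi-Independence).** Random elements are *quasi-independent* if their joint law is absolutely continuous with respect to the product of their marginal laws.

**Assumption 2 (Quasi-Independent Mechanisms).** The paths $\theta_1,\dots,\theta_d$ are quasi-independent.

This holds if the mechanisms are independent, or if their joint law has finite Kullback–Leibler divergence from the product of the marginals. It allows common deterministic trends. It also allows conditioning on any event of positive probability, such as stability. It excludes, for example, mechanisms driven by correlated Brownian motions.

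Some randomness is necessary, since constants are independent in every ordering. Throughout, an interval is compact and has positive length. A set of nodes is *ancestral* if no instantaneous edge enters it from outside. We write $\Sigma_{ii\cdot R}$ for the residual variance of $e_i$ after linear regression on $e_R$.

**Assumption 3 (Nondegenerate Drift).** Fix any interval $J$, distinct nodes $i,j$, a set $R$ containing neither, and nonrandom positive $g,h\in C(J)$. With probability zero, all of the following hold throughout $J$:

1. $w_{ij}\neq0$, and the sets $R\cup\{i\}$ and $R\cup\{i,j\}$ are ancestral;
2. $\Sigma_{ii\cdot R}$ is a constant multiple of $g$, and $\Sigma_{jj\cdot R}$ is a constant multiple of $h$.

In words, the variances at the two ends of an edge may not both follow prescribed shapes.

**Proposition 1 (Sufficient Conditions).** Let Assumptions 1 and 2 hold. Assumption 3 holds if, for each ordered pair $(i,j)$, every interval contains times $\tau,\tau'$ satisfying one of the following:

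1. $(\sigma_i(\tau),\sigma_i(\tau'))$ has a Lebesgue density;
2. given $\sigma_j$, the law of $(w_{ij}(\tau),w_{ij}(\tau'))$ is almost surely absolutely continuous off the coordinate axes.

The first condition covers drifting variances, even with constant weights. The second covers drifting weights, even with constant variances, and it holds trivially for absent edges. A random intercept and slope suffice in either case. Assumptions 1–3 are preserved under countable mixtures and absolutely continuous changes of law.

### 3.2 Stationary Approximation

Local estimation recovers the reduced form.

**Proposition 2 (Recovery of the Reduced Form).** Fix $\theta\in\Theta$ and $\tau\in(0,1)$. Regress $x_t$ on $Y_{t-1}$ by least squares over the window $|t-\tau T|\le\sqrt T$. The coefficient matrix and the residual covariance converge in probability to $(B(\tau),\Sigma(\tau))$.

This standard fact is proved in Appendix A.6. With Gaussian errors, the law of the data depends on $\theta$ only through $\mathcal R(\theta)$. The question is therefore whether $\mathcal R$ can be inverted.

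### 3.3 Theoretical Analysis

**Theorem 1 (Identifiability from One Path).** Let $P$ satisfy Assumptions 1–3, and let $Q$ satisfy Assumptions 1 and 2. There are Borel sets $H,H'\subset\Theta$ with $P(H)=Q(H')=1$ such that
$$\theta\in H,\quad \theta'\in H',\quad \mathcal R(\theta)=\mathcal R(\theta')\quad\Longrightarrow\quad\theta=\theta'.$$
Consequently:

1. there is a Borel map $\Psi$ with $\theta=\Psi(\mathcal R(\theta))$, $P$-almost surely;
2. the reduced-form laws satisfy $\|\mathcal R_*P-\mathcal R_*Q\|_{TV}=\|P-Q\|_{TV}$.

The competing law $Q$ need not be nondegenerate. If it has the same reduced-form law as $P$, then $Q=P$. If it puts its mass on different graph paths, then the two reduced-form laws are mutually singular.

The proof reduces to two variables, where the answer is exact.

**Theorem 2 (All Reversible Laws).** Let $\Sigma$ be a random continuous path of positive definite $2\times2$ matrices on an interval, with $\Sigma_{12}$ nowhere zero. Define $a,b,c,a',b',c'$ as in Section 2, and put $\kappa=\Sigma_{12}/\det\Sigma$. The pairs $\{a,(b,c)\}$ and $\{a',(b',c')\}$ are both quasi-independent if and only if the law of $\Sigma$ is a countable mixture of laws of the following types.

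* **(I)** The paths $\Sigma_{11}$ and $\Sigma_{22}$ are nonrandom.
* **(II)** The correlation is constant in time, and $\Sigma_{11}=\xi g$, $\Sigma_{22}=\xi'h$. Here $g,h$ are nonrandom functions, and the scalars $(\xi,\xi')$ have a Lebesgue density given $\kappa$.

Type (I) includes standardized variables, so rescaling to unit variance at each time destroys the information. Type (II) is a single random covariance matrix expressed in nonrandom time-varying units.

The proof of Theorem 2 has three steps. First, additive combinatorics shows that a law quasi-independent in both directions has no singular continuous part at a single time, given $\kappa$. Second, it follows that finitely many other times with different squared correlations cannot pin down the value at that time. Finally, continuity says that nearby times do pin it down in the limit. The shrinking conditional laws must then be asymptotically Gaussian, with a variance ratio that the two mechanisms cannot produce separately.

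For estimation, let $\Pi_T$ be the posterior of $\theta$ given $x_1,\dots,x_T$, computed from $P$ and the noise law. Let $\widehat{\mathcal G}_T(\tau)$ be a graph of largest posterior probability, with ties broken by a fixed rule.

**Theorem 3 (Consistency).** Let $P$ satisfy Assumptions 1–3, and let the true $\theta$ be drawn from any $P'\ll P$. As $T\to\infty$:

1. $\Pi_T(E)\to1\{\theta\in E\}$ in probability for every Borel set $E$;
2. for every $\delta>0$, the posterior mass within uniform distance $\delta$ of $\theta$ tends to one in probability;
3. $\Pr\{\widehat{\mathcal G}_T(\tau)\neq\mathcal G(\tau)\}\to0$ for every $\tau$, and the expected fraction of times with a wrong graph tends to zero.

No lower bound on edge strength is needed. Taking $P=\sum_k2^{-k}P_k$ gives one estimator that is consistent for any countable family $(P_k)$ satisfying Assumptions 1–3. An example is the family of all such laws that a computer program can simulate. Some restriction on the family is unavoidable.

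**Theorem 4 (No Estimator for All Laws).** Let $d=2$ and $A=0$, with Gaussian errors. No sequence of estimators of the direction is consistent under every law that satisfies Assumptions 1–3 and has independent mechanisms and a fixed one-edge graph.

## 4 Conclusion

For linear acyclic models, continuous, quasi-independent and nondegenerate drift identifies the entire time-varying causal structure from one path. No particular model of the drift is needed for this conclusion.

Several questions remain. First, Theorem 3 gives neither a rate nor an efficient algorithm, and both will depend on the law of the drift. Second, our list of exceptions is exact only for two variables. In larger systems Assumption 3 is sufficient, but other coefficients may identify an edge when it fails. Finally, we have not treated hidden confounders or random factors that drive several mechanisms at once.

## Appendix A: Technical Proofs

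### A.1 Preliminaries

All random elements take values in standard Borel spaces, and $\mathcal L$ denotes a law. To *restrict* is to condition on an event of positive probability. We say that $X$ *is an atom* when its realized value is an atom of $\mathcal L(X)$. Absolute continuity with respect to any product of $\sigma$-finite measures implies quasi-independence.

We use three elementary facts.

**(Q1)** Quasi-independence is preserved by grouping, by Borel maps applied to the separate elements, and by absolutely continuous changes of law.

**(Q2)** If $X,Y$ are quasi-independent, then almost surely
$$\mathcal L(X,Y\mid f(X),g(Y))\ll\mathcal L(X\mid f(X))\otimes\mathcal L(Y\mid g(Y)).$$
This follows from Bayes' formula.

**(Q3)** If $X,Y$ are quasi-independent, then almost surely on $\{f(X)=g(Y)\}$ both $f(X)$ and $g(Y)$ are atoms. This follows from Fubini's theorem.

We also use two classical results.

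**Darmois–Skitovich theorem** (Kagan et al., 1973, Chapter 3). If $X,Y$ are independent, and two linear forms in them with all coefficients nonzero are independent, then $X,Y$ are Gaussian, possibly degenerate.

**Balog–Szemerédi–Gowers theorem, combined with the Plünnecke–Ruzsa inequality** (Tao and Vu, 2006, Sections 2.5 and 6.5). For every $K$ there is $K'$ with the following property. Suppose $\mathcal A,\mathcal B,\mathcal C\subset\mathbb Z$ each have at most $Km$ elements, and at least $m^2/K$ pairs in $\mathcal A\times\mathcal B$ have their sum in $\mathcal C$. Then some $\mathcal A'\subset\mathcal A$ satisfies $|\mathcal A'|\ge m/K'$ and $|5\mathcal A'-4\mathcal A'|\le K'm$. Here $k\mathcal A'$ is the $k$-fold sumset.

### A.2 A Rigidity Theorem

For $u,v>0$, define
$$\phi(u,v)=\frac1v-\frac1{u+v},\qquad \chi(u,v)=-\frac{\partial_v\phi}{\partial_u\phi}=\frac{u(u+2v)}{v^2}.$$
The map $(u,v)\mapsto(u+v,\phi(u,v))$ is a diffeomorphism of $(0,\infty)^2$.

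Let $Z=(U,V)$ be a random pair of positive functions on a set of times. Put
$$S=U+V,\qquad D=\phi(U,V),\qquad r=U/V.$$
Call $Z$ *reversible* if $U,V$ are quasi-independent and $S,D$ are quasi-independent. By (Q1) and (Q2), reversibility survives restriction, deletion of times and, almost surely, conditioning on the values of $Z$ at some times.

**Theorem A.** Let $Z$ be reversible and continuous on an interval $J$, and fix $\tau_*\in J$. Almost surely, either $Z$ is an atom, or $Z=(U(\tau_*)g,V(\tau_*)g)$ with $g$ in a nonrandom countable set.

We need the following observation. For two points of a compact rectangle in $(0,\infty)^2$, the mean value theorem gives
$$\Delta S=\Delta U+\Delta V,\qquad \Delta D=p\,\Delta U-q\,\Delta V, \tag{3}$$
where $p,q$ lie in a compact subset of $(0,\infty)$. Therefore:

**(L)** On such a rectangle, all four increments are bounded by a constant times the larger of any two, in absolute value. In particular, any two of $U,V,S,D$ determine $Z$.

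**Lemma 1 (Asymptotic Independence).** Let $Z$ be reversible on $\{\tau_1,\tau_2,\dots\}$, and let $\mathcal F_n$ be generated by $Z(\tau_1),\dots,Z(\tau_n)$. Along a nonrandom subsequence, almost surely, the total variation distance between $\mathcal L(U,V\mid\mathcal F_n)$ and
$$\mathcal L(U\mid U(\tau_1),\dots,U(\tau_n))\otimes\mathcal L(V\mid V(\tau_1),\dots,V(\tau_n))$$
tends to zero. The same holds for $(S,D)$.

*Proof.* Let $f$ be the density of $\mathcal L(U,V)$ with respect to $\mu=\mathcal L(U)\otimes\mathcal L(V)$, and let $f_n=E_\mu[f\mid\mathcal F_n]$. The first conditional law has density $f/f_n$ with respect to the second. Their expected distance is at most $E_\mu|f-f_n|$, which tends to zero by martingale convergence. Argue likewise for $(S,D)$ and pass to a subsequence. ∎

**Lemma 2 (One Time).** A reversible non-atomic law on $(0,\infty)^2$ has a Lebesgue density.

*Proof.* On $\{U=u\}$, the variable $D$ is a function of $S$. By (Q3), $D$, and hence $Z$, takes only countably many values there. So $U$ is non-atomic, and so is $V$ by the same argument.

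By quasi-independence, it suffices to show that both marginals are absolutely continuous. We treat $U$; the argument for $V$ is identical. Suppose $U$ charges a compact Lebesgue-null set $N$. Restrict so that $U\in N$, $Z$ lies in a compact rectangle, and
$$\mathcal L(U,V)\le C\mu_U\otimes\mu_V,\qquad \mathcal L(S,D)\le C\mu_S\otimes\mu_D.$$
Here the $\mu$'s are probability measures, and $\mu_U$ is non-atomic and carried by $N$.

*Step 1: comparable masses.* Partition the line into cells $[k/n,(k+1)/n)$. All constants below are independent of $n$. Let $p_U$ be the $\mu_U$-mass of the cell containing $U$, and define $p_V,p_S,p_D$ similarly. Let $p$ be the probability of the realized quadruple of cells. Then
$$p\le Cp_Up_V,\qquad p\le Cp_Sp_D.$$

By (L), a pair of cells is compatible with at most $M$ quadruples, for a constant $M$. Summing over quadruples gives $\Pr(p_\alpha p_\beta>8Mp)\le1/8$ for any two distinct coordinates $\alpha,\beta$.

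Apply this to $(U,S)$, $(V,S)$, $(U,D)$ and $(V,D)$. With probability at least $1/2$,
$$p_S\le8MC\min(p_U,p_V),\qquad \max(p_U,p_V)\le8MCp_S.$$
So $p_U\asymp p_V\asymp p_S>0$ on a set $E$ with $\mu_U\otimes\mu_V(E)\ge1/(2C)$.

*Step 2: a set with small sumsets.* Split $E$ according to $k=\lfloor-\log_2p_U\rfloor$, and let $e_k$ be the product measure of the $k$-th part. Then $e_k\le a_kb_k$, where $a_k$ is the $\mu_U$-mass of level $k$, and $b_k$ is the $\mu_V$-mass of the levels within a constant of $k$.

By Cauchy–Schwarz, $\sum_k\sqrt{e_k}\lesssim1$. Since $\sum_ke_k\gtrsim1$, some $e_k\gtrsim1$. Put $m=2^k$.

For each of $U,V,S$, there are $O(m)$ cells of mass $\asymp1/m$. The $k$-th part of $E$ meets $\gtrsim m^2$ pairs of such $U$- and $V$-cells. The two indices of each pair add up to the index of such an $S$-cell, or to one less.

Apply the Balog–Szemerédi–Gowers theorem and divide the indices by $n$. We obtain finite sets $X_n$, lying within $1/n$ of $N$, such that
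$$|5X_n-4X_n|\le K|X_n|$$
and the cells of $X_n$ have total $\mu_U$-mass $\gtrsim1$.

*Step 3: passage to the limit.* Put $\Gamma_n=X_n-X_n$. Choose a maximal set $F_n\subset4\Gamma_n$ for which the translates $x+X_n$, $x\in F_n$, are disjoint. Then $|F_n|\le K$ and $4\Gamma_n\subset F_n+\Gamma_n$.

Along a subsequence, $X_n\to X$ and $F_n\to F$ in the Hausdorff metric. The set $F$ is finite. Also $\mu_U(X)>0$, so $X$ is infinite. With $\Gamma=X-X$, we have $4\Gamma\subset F+\Gamma$.

A compact translate $x+\Gamma$ either stays away from zero or has $x\in\Gamma$. Hence, for some $\delta>0$,
$$4\Gamma\cap[0,\delta]\subset2\Gamma.$$
The set $\Gamma$ contains arbitrarily small positive numbers. By induction, all their positive multiples up to $\delta$ lie in $2\Gamma$. Since $2\Gamma$ is closed, it contains $[0,\delta]$.

Let $I$ be an open interval of length $\ell$. For large $n$, the set $2\Gamma_n$ contains at least $\delta/(2\ell)$ points more than $\ell$ apart. The corresponding translates of $X_n\cap I$ are disjoint subsets of $3X_n-2X_n$. Therefore
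$$|X_n\cap I|\le(2K\ell/\delta)\,|X_n|.$$
Cover $N$ by finitely many open intervals of total length below $\delta/(2K)$. They cover $X_n$ for large $n$, which contradicts the last inequality. ∎

**Lemma 3 (Two Times).** Let $Z$ be reversible on two times, with values $Z_0,Z_1$. Suppose $Z_0$ is non-atomic and $r_0\neq r_1$ almost surely. Then $\mathcal L(Z_0\mid Z_1)$ is almost surely non-atomic.

*Proof.* Suppose not. With positive probability, $Z_0$ is an atom of its conditional law. By (Q2), $U_0$ is then an atom of $\mathcal L(U_0\mid U_1)$, and similarly for $V,S,D$. The atoms of a kernel can be listed by countably many Borel functions. After restriction, we therefore have
$$U_0=f_U(U_1),\quad V_0=f_V(V_1),\quad S_0=f_S(S_1),\quad D_0=f_D(D_1).$$
Now $Z_1$ is non-atomic, so it has a density by Lemma 2. Thus there is a set $E$ of positive area on which this density is positive and
$$f_U(u)+f_V(v)=f_S(u+v),\qquad \phi(f_U(u),f_V(v))=f_D(\phi(u,v)),\qquad \frac{f_U(u)}{f_V(v)}\neq\frac uv. \tag{4}$$

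We first show that $f_U,f_V$ are affine on part of $E$, by the usual argument for almost additive functions (de Bruijn, 1966). Take a density point of $E$. After translating the variables and dilating both by the same factor, we may assume that $E$ omits area at most $\varepsilon=1/10$ of $[-3,3]^2$.

For $|h|\le1$, the first identity in (4) gives
$$f_U(u+h)-f_U(u)=f_V(v+h)-f_V(v)$$
on $[-2,2]^2$, outside a set of area $2\varepsilon$. By Fubini's theorem, there is a number $\gamma(h)$ that each side equals outside a subset of $[-2,2]$ of length $\varepsilon$.

The function $\gamma$ is measurable. It satisfies $\gamma(h+h')=\gamma(h)+\gamma(h')$ whenever all three arguments lie in $[-1,1]$, because some $u\in[-1,1]$ avoids the three exceptional sets. So $\gamma$ is linear. By Fubini's theorem again, $f_U$ and $f_V$ are affine with the same slope on $[0,1]$, each outside a set of length $2\varepsilon$.

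Since $5\varepsilon<1$, in the original coordinates we have $f_U(u)=\lambda u+\alpha$ and $f_V(v)=\lambda v+\beta$ on a set $E'\subset E$ of positive area. Here $\lambda\neq0$, since $Z_0$ is non-atomic.

The smooth map
$$(u,v)\mapsto\bigl(\phi(u,v),\ \phi(\lambda u+\alpha,\lambda v+\beta)\bigr)$$
sends $E'$ into the graph of $f_D$, which is a null set. Its Jacobian therefore vanishes almost everywhere on $E'$. This says that $\chi(u,v)=\chi(f_U(u),f_V(v))$. But $\chi=r(r+2)$ is strictly increasing in $r$, which contradicts (4). ∎

For a law $\alpha$ on the line, let $m(\alpha)$ be the lower median of the distance between two independent draws from $\alpha$.

**Lemma 4 (Local Gaussianity).** Let $\nu_n$ be non-atomic laws on $(0,\infty)^2$ converging weakly to the point mass at $z\in(0,\infty)^2$. Suppose $\|\nu_n-\alpha_n\otimes\beta_n\|_{TV}\to0$. Suppose also that the law of $(S,D)$ under $\nu_n$ is within $o(1)$ of a product law in total variation. Then
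$$m(\alpha_n)^2/m(\beta_n)^2\to\chi(z).$$

*Proof.* Take two independent draws from $\nu_n$ and form the four increments in (3). Let $\rho_n>0$ be a $3/4$-quantile of $\max(|\Delta U|,|\Delta V|)$.

Every subsequence has a further subsequence along which
$$(\Delta U,\Delta V,\Delta S,\Delta D)/\rho_n\Rightarrow(\xi_1,\xi_2,\xi_3,\xi_4)\quad\text{in }[-\infty,\infty]^4.$$
The limit is symmetric, $\xi_1$ is independent of $\xi_2$, and $\xi_3$ is independent of $\xi_4$.

By (L), either all four limits are finite or at least three are infinite. Let $\varepsilon$ be the probability of the second event. On that event, both members of one of the two independent pairs are infinite. Hence $\varepsilon\le2\varepsilon^2$. The choice of $\rho_n$ gives $\varepsilon\le1/4$, so $\varepsilon=0$.

It follows from (3) that $\xi_3=\xi_1+\xi_2$ and $\xi_4=p\xi_1-q\xi_2$, where $p,q>0$ and $q/p=\chi(z)$. By the Darmois–Skitovich theorem and symmetry, $\xi_1,\xi_2$ are centered Gaussian. Since $\xi_3,\xi_4$ are uncorrelated,
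$$p\operatorname{Var}\xi_1=q\operatorname{Var}\xi_2.$$
Both variances are positive, because $\Pr\{\max(|\xi_1|,|\xi_2|)\ge1\}\ge1/4$. Thus $m(\alpha_n)/\rho_n$ and $m(\beta_n)/\rho_n$ converge to the medians of $|\xi_1|$ and $|\xi_2|$. The squared ratio of these medians is $\chi(z)$. ∎

**Lemma 5 (Converging Times).** Let $Z$ be reversible and continuous, and let $\tau_i\to\tau_0$ be nonrandom times. If $Z(\tau_0)$ is non-atomic, then it is impossible that $r(\tau_i)\neq r(\tau_0)$ almost surely for every $i\ge1$.

*Proof.* Suppose it is so. Keep only the times $\tau_1,\tau_2,\dots$, whose values determine $Z(\tau_0)$ by continuity. Let $\nu_n=\mathcal L(Z(\tau_0)\mid\mathcal F_n)$. Applying Lemma 3 successively to the conditional laws shows that every $\nu_n$ is almost surely non-atomic. By martingale convergence, $\nu_n$ tends almost surely to the point mass at $Z(\tau_0)$.

Put
$$m_n(U)=m\bigl(\mathcal L(U(\tau_0)\mid U(\tau_1),\dots,U(\tau_n))\bigr),$$
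and define $m'_n(V)$ likewise. The first is a function of $U$ alone and the second of $V$ alone. By Lemmas 1 and 4, along a nonrandom subsequence,
$$m_n(U)^2/m'_n(V)^2\to\chi(U(\tau_0),V(\tau_0))\quad\text{almost surely}. \tag{5}$$

By quasi-independence, the set $E$ of pairs $(U,V)$ satisfying (5) has positive product measure. Draw $U,U'$ from $\mathcal L(U)$ and $V,V'$ from $\mathcal L(V)$, all independently. Two applications of Cauchy–Schwarz show that, with positive probability, all four pairs $(U,V),(U,V'),(U',V),(U',V')$ lie in $E$.

On that event, the values $u,u',v,v'$ at $\tau_0$ satisfy
$$\chi(u,v)\chi(u',v')=\chi(u,v')\chi(u',v).$$
This simplifies to $(u-u')(v-v')=0$, which has probability zero by Lemma 2. ∎

**Lemma 6 (Discrete Values).** Let $Z$ be reversible and continuous on $J$, with a non-atomic law. Then $Z(\tau)$ is not purely atomic for some rational $\tau\in J$.

*Proof.* Suppose every such $Z(\tau)$ is purely atomic, and enumerate the rational times. Conditioning on $\mathcal F_n$ is then a restriction, so it leaves $Z$ non-atomic. By Lemma 1, some sequence of these conditional laws is asymptotically a product in both coordinate systems.

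For each law in the sequence, keep a finite set of rational times on which two independent draws differ with probability at least $1/2$. We now have discrete vectors. Let $p$ be the probability of the realized $Z$, and let $p_U,p_V,p_S,p_D$ be the realized marginal probabilities. A law close to a product is close to the product of its own marginals. So $p_Up_V/p\to1$ and $p_Sp_D/p\to1$ in probability.

Put $\eta_1=p_Up_S/p$ and $\eta_2=p_Vp_D/p$. Any two coordinates determine $Z$, so $E\eta_1\le1$ and $E\eta_2\le1$. Also $\eta_1\eta_2\to1$ in probability. Hence
$$E(\sqrt{\eta_1}-\sqrt{\eta_2})^2\le2-2E\sqrt{\eta_1\eta_2}\to0,$$
and $\eta_1\to1$ in probability. The total variation distance between $\mathcal L(U,S)$ and the product of its marginals is $E(1-\eta_1)_+$, which tends to zero. The same argument applies to $(V,S)$.

For two independent draws, let $s_U,s_V,s_S\in\{-1,0,1\}$ be the signs of the increments in lexicographic order. They have mean zero and are asymptotically pairwise independent. Thus $E[s_S(s_U+s_V)]\to0$. However, $\Delta S=\Delta U+\Delta V$ gives
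$$s_S(s_U+s_V)=|s_U+s_V|\ge\tfrac12(s_U+s_V)^2,$$
and the right side has mean at least $1/4+o(1)$. This is a contradiction. ∎

**Proof of Theorem A.** On the event that $r$ is constant, $U/U(\tau_*)=V/V(\tau_*)$, and (Q3) gives the conclusion. Suppose then that, with positive probability, $Z$ is not an atom and $r$ is not constant. Restrict to that event. By Lemma 6, restrict further so that $Z(\tau')$ is non-atomic for some rational $\tau'$.

We claim that, for every rational $\tau$, almost surely
$$r(\tau)=r(\tau')\iff U(\tau)/U(\tau')\text{ is an atom}. \tag{6}$$
The left side says that $U(\tau)/U(\tau')=V(\tau)/V(\tau')$, so (Q3) gives the forward implication.

For the converse, suppose we could restrict to $\{U(\tau)=\lambda U(\tau'),\ r(\tau)\neq r(\tau')\}$ for some constant $\lambda$. Lemmas 3 and 2 would give $\mathcal L(Z(\tau')\mid Z(\tau))$ a Lebesgue density. But $U(\tau')$ would be a function of $Z(\tau)$, which is impossible. This proves (6). The same equivalence holds with $V$ in place of $U$.

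The random set $\{\tau\in J\cap\mathbb Q:r(\tau)=r(\tau')\}$ is therefore both a function of $U$ and a function of $V$. By (Q3), it takes countably many values. Restrict so that it is nonrandom, and let $F$ be its closure.

Then $F$ is nonempty and $r=r(\tau')$ on $F$. Also $F\neq J$, since $r$ is not constant. As $J$ is connected, some $\tau_0\in F$ is a limit of rational points $\tau_i\in J\setminus F$. We have $r(\tau_i)\neq r(\tau')=r(\tau_0)$ almost surely. By Lemma 2, $r(\tau')$ is non-atomic, so $Z(\tau_0)$ is non-atomic. This contradicts Lemma 5. ∎

### A.3 Proof of Theorem 2

Suppose both pairs are quasi-independent. The path $\kappa=b/c=b'/c'$ is a function of each conditional mechanism. Condition on it, and put $U=1/a$ and $V=\kappa^2c$. By (1),
$$S=1/c',\qquad D=1/(\kappa^2a'),\qquad r=(1-\rho^2)/\rho^2,$$
where $\rho$ is the correlation. By (Q2), $Z$ is reversible under almost every conditional law. Also by (Q2), the conditional laws of $a$ and $a'$ are absolutely continuous with respect to their unconditional laws. So conditional atoms of a function of $a$, or of $a'$, are unconditional atoms.

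Apply Theorem A. If $Z$ is a conditional atom, then $a=\Sigma_{11}$ and $a'=\Sigma_{22}$ are atoms. The event that both are atoms splits into countably many pieces of type (I).

Off that event, $\rho$ is constant, and the shapes $a/a(\tau_*)$ and $a'/a'(\tau_*)$ are atoms. Split according to their countably many values. On each piece, $Z$ is conditionally non-atomic with a conditionally discrete shape. So $Z(\tau_*)$ is conditionally non-atomic, and Lemma 2 gives it a conditional density. Given $\kappa$, the map $Z(\tau_*)\mapsto(a(\tau_*),a'(\tau_*))$ is a diffeomorphism. These pieces are therefore of type (II).

Conversely, type (I) makes both pairs independent. Under type (II), the path $a$ is a fixed function of $a(\tau_*)$. The path $(b,c)$ is a fixed function of $(c(\tau_*),\kappa(\tau_*))$. The law of these three scalars is absolutely continuous with respect to
$$\mathrm{Leb}\otimes\mathrm{Leb}\otimes\mathcal L(\kappa(\tau_*)).$$
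This gives quasi-independence, and the other direction is symmetric. Countable mixtures preserve quasi-independence. ∎

### A.4 Proof of Theorem 1

For an ancestral set $M$,
$$\Sigma_{MM}^{-1}=\sum_{l\in M}\sigma_l^{-2}(1_l-W_{\cdot l})(1_l-W_{\cdot l})^\top, \tag{7}$$
where $1_l$ is the $l$-th unit vector and all vectors are restricted to $M$.

Given an ordering $\pi$, the *$\pi$-regressions* of $\Sigma$ are the coefficients and residual variances from regressing each coordinate on its predecessors. They equal $(W,\sigma^2)$ whenever $\pi$ is a causal order for $W$.

**Step 1: two fixed orders.** Fix an interval $J$ with rational endpoints and two orderings $\pi,\pi'$. Let $\mu$ be the sub-probability law of $\Sigma|_J$ under $P$ on the event that $\pi$ is a causal order throughout $J$. Define $\nu$ in the same way from $Q$ and $\pi'$. We show that the two sets of regressions agree almost everywhere for the minimum $\mu\wedge\nu$.

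If this measure is nonzero, normalize it and work under it. By (Q1), the $\pi$-regressions of the different nodes are quasi-independent, and so are the $\pi'$-regressions. Let $(W,\sigma^2)$ denote the $\pi$-regressions. The null events of Assumption 3 on subintervals of $J$ remain null for them.

Let $M_k$ consist of the first $k$ nodes of $\pi'$. We prove by downward induction that $M_k$ is almost surely ancestral for $W$ throughout $J$. This is trivial for $k=d$. Assume it for $k$, and let $i$ be the $k$-th node of $\pi'$. We must show that $i$ has no child in $M_k$.

Otherwise, let $j$ be the $\pi$-last node of $M_k$ for which $w_{ij}\not\equiv0$ has positive probability. Restrict so that $w_{ij}$ is nowhere zero on a fixed subinterval $J'$. Let $R$ consist of the nodes of $M_k\setminus\{i\}$ that precede $j$ in $\pi$. Both $R\cup\{i\}$ and $R\cup\{i,j\}$ are ancestral.

Consider on $J'$ the residual covariance of $(e_i,e_j)$ after regression on $e_R$. Its forward parameters are
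$$a=\Sigma_{ii\cdot R},\qquad (b,c)=(w_{ij},\sigma_j^2).$$
Here $a$ is a function of the $\pi$-regressions of $R\cup\{i\}$. So $a$ and $(b,c)$ are quasi-independent.

In the reverse direction, $a'=\Sigma_{jj\cdot R}$ is a function of the $\pi'$-regressions of $M_{k-1}$. The pair $(b',c')$ comes from regressing $e_i$ on $e_{R\cup\{j\}}$.

All children of $i$ in $M_k$ lie in $R\cup\{j\}$. By (7), the $i$-th column of the precision matrix of $M_k$ is that of $R\cup\{i,j\}$, padded with zeros. Hence this regression coincides with the $\pi'$-regression of $i$. So $a'$ and $(b',c')$ are quasi-independent too.

By Theorem 2, both $a$ and $a'$ are almost surely constant multiples of functions from a nonrandom countable set. This contradicts Assumption 3 and completes the induction. Thus $\pi'$ is also a causal order for $W$, and the two sets of regressions agree.

**Step 2: changing orders.** By Step 1, the set of covariance paths on which the two sets of regressions differ is the union of a Borel $\mu$-null set and a Borel $\nu$-null set. Remove from $\Theta$ the paths that have order $\pi$ on $J$ and whose $\Sigma|_J$ lies in the first set. Doing this for the countably many triples $(J,\pi,\pi')$ defines $H$. Define $H'$ likewise from $\pi'$ and the second sets.

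Let $\theta\in H$ and $\theta'\in H'$ have the same reduced form. If $(W,\sigma)\neq(W',\sigma')$, they differ throughout some interval. The times at which a given pair of orderings is causal for $(W,W')$ form a closed set, and finitely many such sets cover that interval. One of them contains an interval $J$ with rational endpoints.

The two sets of regressions differ on this $J$, contrary to the construction of $H$ and $H'$. So $(W,\sigma)=(W',\sigma')$. Then $A=A'$, because $A^\top=(I-W^\top)B$.

**Step 3: consequences.** Taking $Q=P$ shows that $\mathcal R$ is injective on a Borel set of full $P$-measure. Its inverse there is Borel by the Lusin–Souslin theorem (Kechris, 1995, Section 15). This gives $\Psi$.

For general $Q$, shrink $H$ so that $\mathcal R$ is injective on it. For Borel $E$, the Borel set $F=\mathcal R(E\cap H)$ satisfies $\mathcal R_*P(F)\ge P(E)$ and $\mathcal R_*Q(F)\le Q(E)$. Hence $\mathcal R$ does not decrease the total variation distance. No measurable map increases it. ∎

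### A.5 Proof of Proposition 1

On the event in Assumption 3, equations (7) and (1) give
$$\frac1{\Sigma_{ii\cdot R}}=\sigma_i^{-2}+\sum_{l\in R}w_{il}^2\sigma_l^{-2},\qquad \Sigma_{jj\cdot R}=\sigma_j^2+w_{ij}^2\Sigma_{ii\cdot R}.$$
By Assumption 2, it suffices to show that the resulting constraints are null under the product of the marginal laws.

In case 1, fix all mechanisms except $\theta_i$. Equality of $g/\Sigma_{ii\cdot R}$ at $\tau$ and $\tau'$ confines $(\sigma_i(\tau),\sigma_i(\tau'))$ to a curve.

In case 2, fix $\sigma_j$ and all mechanisms except $\theta_j$. Equality of $\Sigma_{jj\cdot R}/h$ at $\tau$ and $\tau'$ confines $(w_{ij}(\tau),w_{ij}(\tau'))$ to a conic, and both coordinates are nonzero.

Each of these events has probability zero. ∎

### A.6 Proof of Proposition 2

Let $C(\cdot)$ be the companion matrix. Each time has a neighborhood on which some power of $C$ has norm at most $1/4$. By compactness, a common multiple $k$ of finitely many exponents works on all of $[0,1]$.

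By uniform continuity, for large $T$ every product of $k$ consecutive matrices $C(t/T)$ has norm at most $1/2$. The moving-average coefficients of $Y_t$ therefore decay geometrically, uniformly in $t$ and in large $T$.

At each fixed lag, these coefficients converge to those of the stationary process $\widetilde Y_t$ with parameters $\theta(\tau)$, uniformly over the window. Dominated convergence gives
$$\max_{|t-\tau T|\le\sqrt T+1}E\|Y_t-\widetilde Y_t\|^2\to0.$$
By the ergodic theorem, the sample second moments of $(x_t,Y_{t-1})$ over the window converge in $L^1$ to their stationary values. The stationary covariance of $\widetilde Y_t$ is positive definite, since $\Sigma(\tau)$ is. The least squares formulas are therefore continuous at the limit. ∎

### A.7 Proof of Theorem 3

We follow the idea of Doob (1949), starting with $P'=P$. Let $\mathcal V$ be the set of $f\in L^1(P)$ for which $E[f(\theta)\mid x_1,\dots,x_T]\to f(\theta)$ in $L^1$. It is a closed subspace.

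If statistics $f_T$ converge to $f(\theta)$ in $L^1$, then $f\in\mathcal V$, because
$$E\bigl|E[f\mid x_1,\dots,x_T]-f\bigr|\le2E|f_T-f|.$$
By Proposition 2, $\mathcal V$ contains every bounded continuous function of finitely many values $(B(\tau),\Sigma(\tau))$ with $\tau\in(0,1)$. By density, it contains every integrable function of $\mathcal R(\theta)$. By Theorem 1, it is all of $L^1(P)$. This proves part 1.

For part 2, apply part 1 to a countable Borel partition of $\Theta$ into sets of diameter below $\delta$. For part 3, apply it to the finitely many events specifying $\mathcal G(\tau)$. Then integrate over $\tau$ by dominated convergence.

For general $P'$, the joint law of $\theta$ and the data has density $dP'/dP(\theta)$ with respect to the joint law under $P$. This density does not depend on $T$, so probabilities that vanish under $P$ also vanish under $P'$. ∎

### A.8 Proof of Theorem 4

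Let $V$ and $S$ be independent affine functions on $[0,1]$. The endpoint values of $V$ are independent and uniform on $[1,2]$, and those of $S$ are independent and uniform on $[3,4]$. Define a covariance path by
$$a=\frac1{S-V},\qquad b=c=V.$$
By (1), its reverse parameters are
$$a'=\Bigl(\frac1V-\frac1S\Bigr)^{-1},\qquad b'=c'=\frac1S.$$

Given $V$, the mechanism $(b,c)$ is nonrandom, and $a$ has a joint density at any two distinct times. By Proposition 1, this conditional law is a model $1\to2$ with independent mechanisms satisfying Assumptions 1–3. Given $S$, the same reasoning gives such a model $2\to1$.

Suppose an estimator were consistent under all these laws. Averaging over $V$, it would output $1\to2$ with probability tending to one. Averaging over $S$, it would output $2\to1$ with probability tending to one. With Gaussian errors, the two averages are the same law of the data. This is a contradiction. ∎
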